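# Near-Optimal Economic Model Predictive Control of Bounded-Rate Epidemic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watkins, Nowzari and Pappas constructed a predictive controller that eliminates a stochastic Susceptible-Exposed-Infected-Vigilant ($SEIV$) epidemic with $\ell_0$ initial cases in expected time about $r^{-1}\log\ell_0$, where $r$ is a prescribed decay rate. Their theorem does not bound the cost. We strengthen it under three conditions: the total rates at each node are bounded, actions are chosen node by node at bounded additive costs, and an auxiliary law with cost proportional to the number of cases attains a decay rate $r_0>r$. For each fixed $\epsilon>0$ we give a randomized controller that keeps their decay guarantee, has expected elimination time at most $r_0^{-1}\log\ell_0+O(1)$, and has expected cost within $\epsilon\ell_0$ of the best feedback policy with that decay guarantee. On $n$ nodes it runs in time $2^{O(1+q)}n^{O(1)}$, where $q$ bounds the number of large singular values of the contact matrix in each part of a given partition that cuts few contacts. This is polynomial for high-degree expanders, and for dense or spatial networks whose contact rates are inversely proportional to the density. Under the randomized Gap-ETH, the exponential dependence on $q$ is necessary.

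## I. Introduction

An epidemic controller should end an outbreak quickly and use few resources. For stochastic network models these goals are hard to analyze together, because the numbers of states and of actions are both exponential in the size $n$ of the network.

Watkins, Nowzari and Pappas [1] treated the first goal for the continuous-time $SEIV$ process. Their economic model predictive controller (EMPC) searches for a cheap action that is certified to reduce the expected number of cases by a factor $e^{-r\Delta t}$ in one sampling period. Their main theorem [1, Thm. 5] bounds the expected elimination time by

$$\tau_1+\frac{e^{-r\tau_1}\,\ell_0\,\Delta t}{1-e^{-r\Delta t}},\qquad \tau_1=\Big\lceil\frac{\log\ell_0}{r\Delta t}\Big\rceil\Delta t. \tag{1}$$

The search is heuristic, and no bound on its suboptimality is given.

There are two lines of related work. The first studies control of epidemics directly. A one-step problem for a discrete-time $SIS$ model is solved exactly in [2], by submodular minimization. A predictive controller with a spectral decay certificate is given in [3], for a deterministic model and without a guarantee of global optimality. Approximation guarantees are known for the curing budget of $SIS$ processes [4], [5] and for static interventions against $SIR$ processes [6].

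The second line compares large systems with their limits, with control [7]–[9] or without it [10], [11]. Errors there are measured per node. Summed over the network, they can exceed the whole outbreak when $\ell_0\ll n$. We know of no earlier efficient controller for the stochastic $SEIV$ process whose cost is compared with that of all feedback policies.

*Our main result* (Theorem 3) provides one. It assumes bounded rates, node-level actions, and an auxiliary law with cost proportional to the number of cases and decay rate $r_0>r$. The controller satisfies (1), lowers the coefficient of $\log\ell_0$ from $1/r$ to $1/r_0$, and has cost within $\epsilon\ell_0$ of the optimum. The auxiliary law alone is also fast, so the substance lies in obtaining speed and near-optimal cost together. The running time is exponential only in a spectral parameter of the network, and this dependence is necessary under Gap-ETH (Theorem 4). The main tool is a moment closure that holds under arbitrary feedback, with an error that does not depend on $n$ (Theorem 1).

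Several ideas are borrowed. Enumerating a net in the leading singular subspace comes from algorithms for unique games [12], [13]. Conditioning on a low-complexity statistic to obtain a mixture of mean-field models is in the spirit of [14], [15]. We also use a selection bound as in [16], sparse sampling [17], shifted grids [18], and the mixing of policies familiar from constrained Markov decision processes [19].

**Organization of Remainder.** Section II states the problem. Section III develops the closure and a planner based on it. Section IV proves the main theorem, and Section V treats quarantine. Section VI summarizes. The longer proofs are in the appendix.

**Notation and Terminology.** We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. A node is *active* if it is exposed or infected. Singular vectors and matrix exponentials are treated as exact; all our estimates tolerate inverse-polynomial errors in them.

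## II. Model and Problem Statement

### A. The $SEIV$ Model

Each node $i\in[n]$ lies in one compartment $C\in\{S,E,I,V\}$, with indicator $X_i^C$. The number of active nodes is $\ell(X)$. At each time $t_k=k\Delta t$ the controller observes the state and chooses an action $a_k$, which is held for one period. We write $\ell_k=\ell(X(t_k))$ and assume $\ell_0\ge1$.

An action $a$ assigns a local action $a_i$ to each node. Node $i$ makes the transitions $V\to S$, $S\to V$, $E\to I$ and $I\to V$ at rates $\alpha_i(a_i)$, $\xi_i(a_i)$, $\delta_i(a_i)$ and $\eta_i(a_i)$. If susceptible, it becomes exposed at rate $\sigma_i(a_i)f_i$, where

$$f_i=\sum_{j\ne i}\iota_j(a_j)\big(\beta_{ij}X_j^E+\gamma_{ij}X_j^I\big)$$

and $\sigma_i,\iota_j\in[0,1]$. The cost of $a$ is $\mathcal C(a)=\sum_ic_i(a_i)$. This covers medication, vaccination, protective equipment and quarantine. Put $w_{ij}=\beta_{ij}+\gamma_{ij}$, and let $W=[\beta\ \ \gamma]\in\mathbb R^{n\times2n}$ be the contact matrix.

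### B. Control Architecture

Fix $\Lambda\ge1$, $\Delta t>0$ and $0<r<r_0$. Put $\rho=e^{-r\Delta t}$ and $\rho_0=e^{-r_0\Delta t}$. We make two assumptions.

**(A1)** Each node has at most $\Lambda$ local actions. One is the idle action $0$, of cost zero, and the others have costs in $[1,\Lambda]$. The rates $\alpha_i,\xi_i,\delta_i,\eta_i$ and all row and column sums of $w$ are at most $\Lambda$.

**(A2)** A polynomial-time law $u_{\rm aux}$ satisfies, at every state, $\mathcal C(u_{\rm aux}(X))\le\Lambda\ell(X)$ and $\mathbb E[\ell_{k+1}\mid X(t_k)]\le\rho_0\ell_k$.

By (A1) and the Schur test, $\|W\|_2\le\Lambda$.

We use the graphical construction [20]. Each node has four Poisson clocks of rate $\Lambda$, and each contact from $j$ to $i$ has a clock of rate $w_{ij}$. Every ring carries a uniform mark, which is used to thin it to the current transition rate. A *policy* may use private randomness and the entire past of the clocks. The controller we construct uses only the sampled states and its own randomness.

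### C. Problem Statement

Call a policy *admissible* if

$$\mathbb E\,\ell_k\le\rho^k\ell_0\qquad\text{for all }k\ge0. \tag{2}$$

Every implementation of the EMPC of [1] is admissible [1, Thm. 4], and the proof of (1) uses only (2). For $s\in\{1,\infty\}$ define

$$J_s(\pi)=\big\|\big(\mathbb E_\pi\mathcal C(a_k)\big)_{k\ge0}\big\|_s,\qquad {\rm OPT}_s=\inf_{\pi\text{ admissible}}J_s(\pi).$$

Thus $J_1$ is the expected total cost and $J_\infty$ is the peak of the expected cost per period. By (A2), ${\rm OPT}_s\le B\ell_0$, where $B=\Lambda/(1-\rho_0)$.

We seek an admissible controller with cost close to ${\rm OPT}_s$ and a small elimination time $\tau_{\rm elim}=\inf\{t:\ell(X(t))=0\}$. Its running time will depend on the following quantity.

**Definition 1 (Decomposition).** For a partition of the nodes, let ${\rm cut}_j$ be the sum of $w_{ij}$ over the nodes $i$ separated from $j$. A *$(\theta,q)$-decomposition* is a random partition, samplable in polynomial time, with two properties:

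1. $\mathbb E\,{\rm cut}_j\le\theta$ for every $j$.
2. The contact matrix of every part has at most $q$ singular values greater than $\theta$.

The partition with a single part is always a $(\theta,q)$-decomposition for some $q\le n$.

## III. Robust Moment Closure under Feedback

Fix positive integers $H$ and $m$, and put $T=H\Delta t$. In this section and Appendices A–E we assume (A1). The letter $K$ denotes a constant that depends only on $\Lambda,\Delta t,H,m$ and may change from line to line. We take $0<\theta\le\theta_0$, where $\theta_0\le1/4$ is a small constant with the same dependence.

### A. Closure of the Controlled Dynamics

Let $\mathbf X_{i,C,b}(t)$ indicate that node $i$ is in compartment $C$ and has local action $b$. At time $0-$ all nodes are labeled idle. Let $\Sigma$ be the set of vectors $x$ in which each node's block $x_i$ is a probability vector.

Define $u(x)\in\mathbb R^{2n}$ by $u_{j,C}=\sum_b\iota_j(b)x_{j,C,b}$ for $C\in\{E,I\}$. Put $Ax=Wu(x)$, so that $f=A\mathbf X$. Let $L$ be the linear map that describes the four internal transitions, and set

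$$G(f,x)=\sum_{i,b}f_i\,\sigma_i(b)\,x_{i,S,b}\,(e_{i,E,b}-e_{i,S,b}),\qquad F(x)=Lx+G(Ax,x),$$

where the $e_{i,C,b}$ are coordinate vectors. Within a period, $\mathbf X$ has drift $F(\mathbf X)$. We have $Ax\in[0,\Lambda]^n$ for $x\in\Sigma$, and

$$\|Lx\|_1\le2\Lambda\|x\|_1,\qquad\|Ax\|_1\le\Lambda\|x\|_1,\qquad\|G(f,x)\|_1\le2\sum_i|f_i|\,\|x_i\|_1. \tag{3}$$

A *schedule* $p$ gives a distribution $p_{k,i,C}$ on local actions for each period $k<H$, node $i$ and compartment $C$. It defines a policy in which the nodes draw their actions independently. It also defines a mean-field path $\bar x^p$ in $\Sigma$. This path starts at $\mathbf X(0-)$, solves $\dot x=F(x)$ within periods, and jumps by $x(t_k)=P_kx(t_k-)$, where

$$(P_kx)_{i,C,b}=p_{k,i,C}(b)\sum_{b'}x_{i,C,b'}.$$

**Theorem 1 (Closure under Feedback).** *Suppose $W$ has at most $q$ singular values greater than $\theta$. For every policy there is a random schedule $p$ such that, for $0\le t<T$,*

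$$\big\|\mathbb E\mathbf X(t)-\mathbb E\bar x^p(t)\big\|_1\le K\Big(\theta\ell_0+\theta\,\mathbb E\sum_{k<H}\mathcal C(a_k)+q\theta^{-4}\Big).$$

*If the policy is itself given by a schedule, then $p$ may be taken to be that schedule.*

*Proof.* See Appendix C. ∎

The proof never approximates the large uninfected population. It subtracts a disease-free copy of the process and conditions on a coarse record of the infection pressure $f$.

### B. Optimizing the Closed Dynamics

For weights $\lambda=(\lambda_k,\lambda'_k)_{k<H}\in[m]^{2H}$, define

$$\mathcal J_\lambda(\pi)=\mathbb E_\pi\sum_{k<H}\big(\lambda_k\,\mathcal C(a_k)+\lambda'_k\,\ell_{k+1}\big).$$

This is a linear function of the vectors $\mathbb E\mathbf X(t_k)$ and $\mathbb E\mathbf X(t_{k+1}-)$, with coefficients at most $K$. Let $\bar{\mathcal J}_\lambda(p)$ be the same function evaluated on $\bar x^p$. It need not be convex in $p$, but it can be minimized globally.

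**Proposition 1 (Optimal Schedules).** *Under the hypothesis of Theorem 1, solving at most $\exp(Kq\theta^{-3})$ linear programs of size polynomial in $Kn/\theta$ yields a schedule $p$ with $\bar{\mathcal J}_\lambda(p)\le\min\bar{\mathcal J}_\lambda+K\theta\ell_0$.*

*Proof.* See Appendix D. ∎

### C. Planning for the Stochastic Process

Let $Q_k(X,a)$ be the least expected value of the terms $k,\dots,H-1$ of $\mathcal J_\lambda$ when the state at $t_k$ is $X$ and $a_k=a$. Put $Q_k^*(X)=\min_aQ_k(X,a)$. By dynamic programming, knowledge of past clock rings does not lower these values.

**Theorem 2 (Near-Optimal Planning).** *Given a $(\theta,q)$-decomposition, weights $\lambda$, a period $k<H$ and a state $X$, a randomized algorithm returns an action $a$ with*

$$\mathbb E\,Q_k(X,a)\le Q_k^*(X)+K\theta\,\ell(X).$$

*Its expected running time is $\exp(K(1+q)\theta^{-6})\,n^{O(1)}$.*

*Proof.* See Appendix E. ∎

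## IV. Convergence and Cost Analysis

### A. The Controller

Given $\epsilon\in(0,1)$, put

$$H=\Big\lceil\frac{\log(3B/\epsilon)}{r\Delta t}\Big\rceil,\qquad\epsilon'=\frac{\epsilon}{3B},\qquad\zeta=\min\Big\{\frac{\epsilon}{12H},\ \frac{\epsilon'\rho^{H-1}(\rho-\rho_0)}4\Big\},\qquad m=\Big\lceil\frac{2HB+1}{\zeta}\Big\rceil.$$

For $\lambda\in[m]^{2H}$, let $\pi_\lambda$ be the predictive controller that calls the planner of Theorem 2 at each time $t_k<T$. For any policy $\pi$, let

$$\mathbf v(\pi)=(\mathbf v^{c},\mathbf v^{\ell})=\ell_0^{-1}\big(\mathbb E\mathcal C(a_0),\dots,\mathbb E\mathcal C(a_{H-1});\ \mathbb E\ell_1,\dots,\mathbb E\ell_H\big).$$

Our controller proceeds as follows.

1. By simulation, compute estimates $\hat{\mathbf v}_\lambda$ of all the vectors $\mathbf v(\pi_\lambda)$. Use enough runs that, with probability at least $1-\zeta/(\Lambda n)$, every coordinate is accurate to within $\zeta$.
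2. Find a probability vector $\mu$ that minimizes $\|\sum_\lambda\mu_\lambda\hat{\mathbf v}^c_\lambda\|_s$ subject to $\sum_\lambda\mu_\lambda\hat{\mathbf v}^\ell_{\lambda,k}\le\rho^k+2\zeta$ for $k\in[H]$. If this linear program is infeasible, take any $\mu$.
3. With probability $\epsilon'$, use $u_{\rm aux}$ throughout. Otherwise draw $\lambda$ from $\mu$, use $\pi_\lambda$ until time $T$, and use $u_{\rm aux}$ afterwards.

### B. Bounding the Elimination Time and the Cost

**Theorem 3 (Fast Elimination at Near-Optimal Cost).** *For every $\epsilon\in(0,1)$ there are constants $\theta,K_*>0$, depending only on $\epsilon,\Lambda,\Delta t,r,r_0$, with the following property. Suppose (A1) and (A2) hold and a $(\theta,q)$-decomposition is given. Then, for every initial state with $\ell_0\ge1$ and each $s\in\{1,\infty\}$:*

*(i) the controller is admissible, and hence satisfies the bound (1);*

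*(ii) its elimination time satisfies*

$$\mathbb E\,\tau_{\rm elim}\le\frac{1+\log\ell_0}{r_0}+\frac1r\log\frac{3B}{\epsilon}+2\Delta t;$$

*(iii) its cost satisfies $J_s\le{\rm OPT}_s+\epsilon\ell_0$.*

*The expectations include the controller's own randomness. The set-up and each action take expected time $2^{K_*(1+q)}n^{O(1)}$, where the exponent of $n$ does not depend on $\epsilon$ or $q$.*

*Proof.* We first show that a mixture of the policies $\pi_\lambda$ nearly matches any admissible policy up to time $T$. We then verify the three claims.

By telescoping, Theorem 2 and Lemma 1(a) of Appendix A,

$$\mathcal J_\lambda(\pi_\lambda)-Q_0^*(X(0))=\sum_{k<H}\mathbb E\big[Q_k(X(t_k),a_k)-Q_k^*(X(t_k))\big]\le K\theta\ell_0.$$

The numbers $H$ and $m$ do not depend on $\theta$, so we may choose $\theta\le\theta_0$ with $K\theta\le1$. Then $\langle\lambda,\mathbf v(\pi_\lambda)\rangle\le\langle\lambda,\mathbf v(\pi)\rangle+1$ for every $\lambda$ and every policy $\pi$.

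Let $\pi^*$ be any admissible policy with $J_s(\pi^*)\le B\ell_0$. The coordinates of $\mathbf v^*=\mathbf v(\pi^*)$ lie in $[0,B]$. Given a probability vector $\omega\in\mathbb R^{2H}$, choose $\lambda\in[m]^{2H}$ with $m\omega\le\lambda\le m\omega+1$ coordinatewise. Then

$$m\langle\omega,\mathbf v(\pi_\lambda)\rangle\le\langle\lambda,\mathbf v^*\rangle+1\le m\langle\omega,\mathbf v^*\rangle+2HB+1.$$

By the minimax theorem, some convex combination of the vectors $\mathbf v(\pi_\lambda)$ is at most $\mathbf v^*+\zeta$ in every coordinate.

Suppose the estimates in step 1 are accurate. Then this combination is feasible in step 2. The mixture selected there therefore satisfies

$$\mathbf v^\ell_k\le\rho^k+3\zeta,\qquad\|\mathbf v^c\|_s\le J_s(\pi^*)/\ell_0+3H\zeta.$$

Every coordinate of $\mathbf v$ is at most $\Lambda n$. Averaging over the possibility of inaccurate estimates thus replaces each $3$ by $4$.

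For $k\in[H]$ we have $\rho^k-\rho_0^k\ge\rho^{H-1}(\rho-\rho_0)$. By the choice of $\zeta$, the controller of step 3 satisfies

$$\mathbb E\ell_k/\ell_0\le(1-\epsilon')(\rho^k+4\zeta)+\epsilon'\rho_0^k\le\rho^k.$$

For $k>H$, (A2) gives $\mathbb E\ell_k\le\rho^H\rho_0^{k-H}\ell_0$. This proves (i).

These bounds also give $\mathbb E\ell_k\le\rho_0^{k-H}\ell_0$ for all $k$. As in [1], Markov's inequality at the last sampling time before $t$ yields

$$\Pr(\tau_{\rm elim}>t)\le\min\{1,\ \ell_0e^{-r_0(t-T-\Delta t)}\}.$$

Integrating gives $\mathbb E\tau_{\rm elim}\le T+\Delta t+(1+\log\ell_0)/r_0$, and (ii) follows.

The first $H$ periods contribute at most $J_s(\pi^*)+4H\zeta\ell_0+\epsilon'B\ell_0$ to $J_s$. The later periods contribute at most $B\,\mathbb E\ell_H\le B\rho^H\ell_0$. Each of the three error terms is at most $\epsilon\ell_0/3$. Taking the infimum over $\pi^*$ proves (iii).

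Finally, there are only $m^{2H}$ weight vectors. By Hoeffding's inequality, step 1 needs a constant times $n^2\log(2n)$ runs of each. The running time now follows from Theorem 2. ∎

### C. Networks with Polynomial Running Time

**Proposition 2 (Bounded Decompositions).** *Assume (A1). In each case below there is a $(\theta,q)$-decomposition with the stated $q$.*

*(a) Dense networks. If $w_{ij}\le\Lambda/n$ for all $i,j$, then $q\le\Lambda^2/\theta^2$.*

*(b) Expanders. Let $\beta$ and $\gamma$ be multiples of the adjacency matrix of a $d$-regular graph. If all eigenvalues but the largest have modulus at most $\theta d/\Lambda$, then $q\le1$.*

*(c) Spatial networks. Let the nodes be given points of $\mathbb R^d$, with contacts only at sup-distance at most one. Suppose that, for some $\nu\ge1$, each cell of the unit grid contains at most $\nu$ nodes and $w_{ij}\le\Lambda/\nu$. Then $q\le\lceil d\Lambda/\theta\rceil^d\Lambda^2/\theta^2$, whatever the density $\nu$.*

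*Proof.* In (a) and (b) use a single part. In (a), $\|W\|_F^2\le\Lambda^2$. In (b), the singular values of $W$ are at most $\Lambda/d$ times the moduli of the eigenvalues.

In (c), use a grid of side $z=\lceil d\Lambda/\theta\rceil$ with a uniform integer shift. Each contact is cut with probability at most $d/z$. A part has at most $z^d\nu$ nodes, so its contact matrix has squared Frobenius norm at most $z^d\Lambda^2$. ∎

## V. Application: Optimizing Quarantine Use

### A. Quarantine Model for $SEIV$

As in [1], each node has one non-idle action. It costs one unit, sets $\iota_j=0$, and changes nothing else. For $u_{\rm aux}$ we take total quarantine, which isolates all active nodes.

Total quarantine prevents every new infection. Hence (A2) holds whenever, for each $i$, a sum of independent exponential variables with rates $\delta_i$ and $\eta_i$ exceeds $\Delta t$ with probability at most $\rho_0$. If $\delta_i\ne\eta_i$, this sum exceeds $t$ with probability strictly less than

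$$\frac{\max\{\delta_i,\eta_i\}}{|\delta_i-\eta_i|}\,e^{-\min\{\delta_i,\eta_i\}t}. \tag{4}$$

So the condition on $\Delta t$ in [1, Thm. 6] already implies (A2) for some $r_0>r$.

Put $\delta=\min_i\delta_i$ and $\eta=\min_i\eta_i$. Let $\Phi$ be the distribution function of a sum of independent exponential variables with these rates, and define $g(z)=\int_0^\infty(1-\Phi(t)^z)\,dt$.

**Corollary 1 (Optimal Time up to a Constant).** *In the quarantine model, the controller of Theorem 3 satisfies $\mathbb E\tau_{\rm elim}\le g(\ell_0)+T$. If all nodes share the rates $\delta,\eta$ and all initial cases are exposed, then every policy has $\mathbb E\tau_{\rm elim}\ge g(\ell_0)$.*

*Proof.* No infection occurs after time $T$. The remaining active periods are then independent, and each is stochastically dominated by $\Phi$. Since $g$ is concave and increasing,

$$\mathbb E\tau_{\rm elim}\le T+\mathbb Eg(\ell_H)\le T+g(\ell_0).$$

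For the lower bound, quarantine does not shorten the active periods of the initial cases. Their maximum has mean $g(\ell_0)$. ∎

For $\delta\ne\eta$, (4) gives $g(\ell_0)\le\log\ell_0/\min\{\delta,\eta\}+O(1)$. With the values $r=0.07$, $\delta=1.25$ and $\eta=3.5$ used in [1], the coefficient of $\log\ell_0$ falls from about $14.3$ to $0.8$.

### B. Comparison with One-Step Control

Even exact prediction and exact optimization would not give the EMPC of [1] the guarantee (iii).

**Proposition 3 (Cost of the One-Step Constraint).** *Let $\Delta t=1$ and $\rho=4/5$. There are quarantine instances satisfying (A1) and (A2), with components of bounded size and $\ell_0$ arbitrarily large, on which ${\rm OPT}_s=0$ but every policy obeying $\mathbb E[\ell_{k+1}\mid X(t_k)]\le\rho\ell_k$ has $J_s=\Omega(\ell_0)$.*

*Proof.* See Appendix F. ∎

### C. Limits on Computation

The randomized Gap-ETH [23] asserts the following for some $c>0$. No randomized algorithm with running time subexponential in the number of clauses distinguishes satisfiable 3-CNF formulas from those in which at most a fraction $1-c$ of the clauses can be satisfied.

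**Theorem 4 (Necessity of the Dependence on $q$).** *There are fixed $\Lambda,\Delta t,r,r_0,\epsilon$ for which the following holds on quarantine instances satisfying (A1) and (A2). No controller with properties (i) and (iii) computes its first action in expected polynomial time, unless $\mathcal{NP}\subseteq\mathcal{BPP}$. Under the randomized Gap-ETH, none does so in expected time $2^{o(n)}$, and hence none in time $2^{o(q)}n^{O(1)}$.*

*Proof.* See Appendix G. ∎

## VI. Summary and Future Work

Under (A1) and (A2), the elimination-time guarantee of [1] can be sharpened and combined with a cost guarantee against all admissible feedback policies. The controller runs in polynomial time whenever a decomposition with bounded $q$ is available.

These assumptions are stronger than those of [1], which allow arbitrary action sets and rates. In particular, (A1) excludes hubs with unbounded total contact rate. Our constants also grow very rapidly with $\Lambda$, $1/r$ and $1/\epsilon$, and we make no claim that the controller is practical as it stands. Reducing these constants, allowing hubs, and treating unobserved exposed nodes are left for future work.

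## Appendix

### A. Reach of the Infection

Let $R$ consist of the initially active nodes and all nodes reached from them by a chronologically ordered chain of contact rings in $[0,T]$. This set depends only on the contact clocks. Under every policy, it contains each node that is active during $[0,T]$. Let $\mathbf 1_0$ be the indicator vector of the initially active nodes.

**Lemma 1 (Reach and Coupling).**

*(a) We have $\mathbb E|R|\le K\ell_0$ and $\mathbb E|R|^2\le K\ell_0^2$. Also $\Pr(j\in R)\le(e^{Tw}\mathbf 1_0)_j$, and these upper bounds sum to at most $K\ell_0$.*

*(b) Run two copies $X,X'$ from the same state, with the same clocks and the same non-anticipating actions. Suppose $X'$ lacks the contacts cut by a fixed partition. Then, for $t\le T$,*

$$\mathbb E|\ell(X(t))-\ell(X'(t))|\le K\sum_j{\rm cut}_j\Pr(j\in R).$$

*(c) If instead the networks are equal and the actions differ only at node $j$, this expectation is at most $K\Pr(j\in R)$.*

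*Proof.* The reached set gains nodes at rate at most $\Lambda$ times its size. It is therefore dominated by a Yule process, which gives the moment bounds. The expected number of chains ending at $j$ is $(e^{Tw}\mathbf 1_0)_j$, and the column sums of $e^{Tw}$ are at most $e^{\Lambda T}$.

In (b), a node on which the copies agree can come to disagree in only two ways. One is a contact ring from a node on which they disagree. The other is a ring of a cut contact whose sender has already been reached. The expected number of rings of the second kind is at most $T\sum_j{\rm cut}_j\Pr(j\in R)$. By the strong Markov property, the chains starting from each such ring reach at most $e^{\Lambda T}$ nodes on average.

In (c), node $j$ is inactive in both copies until it is reached, and until then all other nodes agree. Later disagreements are confined to $j$ and the nodes reached from it. ∎

### B. Three Auxiliary Lemmas

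**Lemma 2 (Stability).** *Let $p$ be a random schedule. Let $x$ be a bounded random path, right-continuous with left limits, such that $x(0-)=\mathbf X(0-)$ and $Ax(t)\in[0,\Lambda]^n$. Suppose that, for all $k<H$ and $t\in[t_k,t_{k+1})$,*

$$\mathbb E\Big\|x(t)-x(t_k)-\int_{t_k}^tF(x)\Big\|_1\le\varrho,\qquad\mathbb E\big\|x(t_k)-P_kx(t_k-)\big\|_1\le\varrho.$$

*Then $\mathbb E\|x(t)-\bar x^p(t)\|_1\le K\varrho$ for $t<T$.*

*Proof.* For $\bar x\in\Sigma$,

$$F(x)-F(\bar x)=L(x-\bar x)+G(Ax,x-\bar x)+G(A(x-\bar x),\bar x).$$

By (3), this has norm at most $6\Lambda\|x-\bar x\|_1$. Each $P_k$ is nonexpansive in $\|\cdot\|_1$. Apply Grönwall's inequality on each period. ∎

The path $x$ is not required to lie in $\Sigma$.

**Lemma 3 (Net of Infection Pressures).** *Suppose $W$ has at most $q$ singular values greater than $\theta$. There is an explicit set $\mathcal H\subset[0,\Lambda]^n$, with $0\in\mathcal H$ and $|\mathcal H|\le(K/\theta^2)^q$, such that*

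$${\rm dist}_2(Wu,\mathcal H)\le\theta\sqrt{\ell_0}+\theta\|u\|_2$$

*whenever $\|u\|_2\le\sqrt{\ell_0}/\theta$ and $Wu\in[0,\Lambda]^n$.*

*Proof.* If $q=0$, take $\mathcal H=\{0\}$. Otherwise let $\Pi$ project onto the leading $\min\{q,n\}$ left singular vectors; we may assume $q\le n$. Then $\|W-\Pi W\|_2\le\theta$.

In the range of $\Pi$, take the points of a cubic lattice of spacing $\theta\sqrt{\ell_0/q}$ that have norm at most $(\Lambda/\theta+\theta)\sqrt{\ell_0}$. A volume comparison bounds their number, and one of them lies within $\theta\sqrt{\ell_0}$ of $\Pi Wu$. Clip their coordinates to $[0,\Lambda]$. This does not increase their distances to $Wu$. ∎

Divide each period into $\lceil\Delta t/\theta^2\rceil$ equal cells. A *profile* is a function $h:[0,T)\to\mathcal H$ that is constant on each cell. The set $\mathcal Z$ of profiles satisfies

$$\log|\mathcal Z|\le Kq\theta^{-3}. \tag{5}$$

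**Lemma 4 (Selection).** *Suppose $\mathbb E\exp(\theta\Xi_z-\theta^2\Upsilon_z)\le1$ for each $z\in\mathcal Z$. Then every random element $Z$ of $\mathcal Z$ satisfies $\mathbb E\,\Xi_Z\le\theta\,\mathbb E\Upsilon_Z+Kq\theta^{-4}$.*

*Proof.* By Jensen's inequality,

$$\mathbb E[\theta\Xi_Z-\theta^2\Upsilon_Z]\le\log\mathbb E\sum_ze^{\theta\Xi_z-\theta^2\Upsilon_z}\le\log|\mathcal Z|.$$

Now use (5). ∎

We apply Lemma 4 through the following identity. For a random vector $M$, let $v^z$ be the deterministic sign vector of $\mathbb E[M\mid Z=z]$. Then

$$\mathbb E\big\|\mathbb E[M\mid Z]\big\|_1=\mathbb E\langle v^Z,M\rangle. \tag{6}$$

We also use that a centered variable $\chi$ with $|\theta\chi|\le1$ satisfies

$$\mathbb Ee^{\theta\chi}\le\exp(\theta^2\,{\rm Var}\,\chi). \tag{7}$$

### C. Proof of Theorem 1

*Step 1: the disease-free copy.* Let $\mathbf Y$ be a copy of the process on the same clocks. It is always idle, and it starts from $X(0)$ with the active nodes made vigilant. Its nodes are never active. They are independent of one another and of $R$. Its mean $y$ satisfies $Ay=0$ and $\dot y=Ly=F(y)$. We write $Y_i^C$ for its compartment indicators and $y_i^C$ for their means.

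Put

$$D=\mathbf X-\mathbf Y,\qquad N=|R|+\sum_{k<H}\mathcal C(a_k),\qquad\varrho=\theta\,\mathbb EN+q\theta^{-4}.$$

Note that $N\ge\ell_0$. A node that has so far been idle and unreached has $D_i=0$. Hence $D$ has at most $N$ nonzero blocks. Within a period, $D$ jumps by at most $4$ in $\|\cdot\|_1$, at total rate at most $5\Lambda N$.

*Step 2: the conditioning variable.* On each cell, let $Z(t)$ be a point of $\mathcal H$ nearest to the value of $f$ at the left endpoint $t'$ of the cell. Then $Z$ is a random profile.

The vector $u=u(\mathbf X)$ has entries in $[0,1]$, at most $|R|$ of them nonzero. Within a period it jumps by at most $2$ in $\|\cdot\|_1$, at rate at most $2\Lambda|R|$. Therefore

$$\mathbb E\|f(t)-f(t')\|_2^2\le\Lambda^2\,\mathbb E\|u(t)-u(t')\|_1\le K\theta^2\ell_0.$$

If $|R|\le\ell_0/\theta^2$, Lemma 3 applies to $f(t')$. Otherwise we use $0\in\mathcal H$, the bound $\|f\|_2^2\le\Lambda^2|R|$, and

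$$\mathbb E\big[|R|;\,|R|>\ell_0/\theta^2\big]\le\theta^2\,\mathbb E|R|^2/\ell_0\le K\theta^2\ell_0.$$

Put $f^Z=\mathbb E[f\mid Z]$. Since conditional expectation minimizes squared error,

$$\mathbb E\|f(t)-f^Z(t)\|_2^2\le\mathbb E\|f(t)-Z(t)\|_2^2\le K\theta^2\ell_0. \tag{8}$$

Define $x(t)=y(t)+\mathbb E[D(t)\mid Z]$. Then $\mathbb Ex=\mathbb E\mathbf X$, $x(0-)=\mathbf X(0-)$ and $Ax=f^Z\in[0,\Lambda]^n$. By Lemmas 1(a) and 2, it suffices to bound both defects of $x$ by $K\varrho$.

*Step 3: the defect within a period.* Let

$$M=D(t)-D(t_k)-\int_{t_k}^t\big(LD+G(f,\mathbf X)\big).$$

Bilinearity of $G$ gives

$$x(t)-x(t_k)-\int_{t_k}^tF(x)=\mathbb E[M\mid Z]+\int_{t_k}^t\mathbb E\big[G(f-f^Z,D)+G(f,\mathbf Y-y)\,\big|\,Z\big].$$

We bound the three terms in turn.

For $\|v\|_\infty\le1$, the variable $\langle v,M\rangle$ is a compensated sum of jumps of size at most $4$, arriving at rate at most $5\Lambda N$. Its exponential martingale, with the inequality $e^z-1-z\le z^2$ for $|z|\le1$, gives

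$$\mathbb E\exp\big(\theta\langle v,M\rangle-80\theta^2\Lambda\Delta t\,N\big)\le1.$$

By (6) and Lemma 4, $\mathbb E\|\mathbb E[M\mid Z]\|_1\le K\varrho$.

For the second term, (3), (8) and the Cauchy–Schwarz inequality give

$$\mathbb E\|G(f-f^Z,D)\|_1\le4\big(\mathbb E\|f-f^Z\|_2^2\big)^{1/2}(\mathbb EN)^{1/2}\le K\theta\,\mathbb EN.$$

For the third term, (6) gives

$$\mathbb E\big\|\mathbb E[G(f,\mathbf Y-y)\mid Z]\big\|_1=\mathbb E\langle f,\chi^Z\rangle,$$

where $\chi_i^z=\kappa_i^z(Y_i^S-y_i^S)$ with deterministic coefficients $|\kappa_i^z|\le2$. Since $f=Wu$,

$$\langle f,\chi^z\rangle\le\Psi_z:=\sum_c|\langle W_c,\chi^z\rangle|.$$

Here the sum runs over the $2|R|$ columns $W_c$ that belong to nodes of $R$.

Condition on $R$. The variables $\chi_i^z$ remain independent and centered, with variance at most one. With $\Pi$ as in Lemma 3, we have $\|W_c\|_2\le\theta+\|\Pi W_c\|_2$ and $\|\Pi W\|_F^2\le q\Lambda^2$. Hence

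$$\mathbb E[\Psi_z\mid R]\le\sum_c\|W_c\|_2\le2\theta|R|+\Lambda\sqrt{2q|R|}\le K(\theta|R|+q/\theta).$$

Changing $Y_i^S$ changes $\Psi_z$ by at most $2\sum_{j\in R}w_{ij}$. The squares of these numbers sum to at most $4\Lambda^2|R|$. The bounded-differences inequality [21] therefore gives

$$\mathbb E\Big[\exp\big(\theta(\Psi_z-\mathbb E[\Psi_z\mid R])\big)\,\Big|\,R\Big]\le\exp(\theta^2\Lambda^2|R|/2).$$

Lemma 4, with $\Xi_z=\Psi_z-K(\theta|R|+q/\theta)$ and $\Upsilon_z=\Lambda^2|R|/2$, yields $\mathbb E\Psi_Z\le K\varrho$.

*Step 4: the defect at a sampling time.* For a general policy, define

$$p^z_{k,i,C}(b)=\Pr\big(a_{k,i}=b\mid X_i^C(t_k)=1,\ Z=z\big),$$

using the idle action if the conditioning event is null. For a policy given by a schedule, let every $p^z$ be that schedule. Put $\nu^z_{i,C}=1-p^z_{k,i,C}(0)$. In both cases, $\mathbb E\sum_{i,C}\nu^Z_{i,C}X_i^C(t_k)$ is the expected number of non-idle nodes in period $k$. It is at most $\mathbb EN$.

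From the definition of $x$,

$$x(t_k)-P_k^Zx(t_k-)=\mathbb E\big[\mathbf X(t_k)-P_k^Z\mathbf X(t_k-)\,\big|\,Z\big]+(P_k^Z-{\rm Id})\,\mathbb E[\mathbf Y(t_k)-y(t_k)\mid Z].$$

For a general policy, the first term vanishes by the choice of $p^z$. For a schedule, the blocks of $\mathbf X(t_k)-P_k\mathbf X(t_k-)$ are independent and centered given the past. If $\|v\|_\infty\le1$, the pairing of $v$ with block $i$ is bounded by $2$ and has conditional variance at most $4\sum_C\nu_{i,C}X_i^C$. By (6), (7) and Lemma 4, the first term has expected norm at most $K\varrho$.

The second term has expected norm $2\mathcal E$, where

$$\mathcal E=\mathbb E\sum_{i,C}\nu^Z_{i,C}\,\big|\mathbb E[Y_i^C\mid Z]-y_i^C\big|.$$

For suitable deterministic signs $v^z$, we have $\mathcal E=\mathbb E\,\Xi_Z$ with

$$\Xi_z=\sum_{i,C}v^z_{i,C}\,\nu^z_{i,C}\,(Y_i^C-y_i^C).$$

The contributions of different nodes to $\Xi_z$ are independent, centered and bounded by $2$. Their variances sum to at most $\Upsilon_z=\sum_{i,C}\nu^z_{i,C}y_i^C$. Since $\mathbf X$ and $\mathbf Y$ differ at no more than $N$ nodes,

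$$\mathbb E\Upsilon_Z\le\mathcal E+\mathbb E\sum_{i,C}\nu^Z_{i,C}Y_i^C\le\mathcal E+2\,\mathbb EN.$$

By (7) and Lemma 4, $\mathcal E\le\theta(\mathcal E+2\mathbb EN)+Kq\theta^{-4}$. Hence $\mathcal E\le K\varrho$, and Lemma 2 applies with the random schedule $p^Z$. ∎

### D. Proof of Proposition 1

We first bound the optimal path. For any schedule, $\|\bar x^p-y\|_1$ equals $2\ell_0$ at time $0-$. Within a period, the derivative of $\bar x^p-y$ has norm at most $6\Lambda\|\bar x^p-y\|_1$, as in Lemma 2. At a sampling time, $\|\bar x^p-y\|_1$ increases by at most twice the new non-idle mass, and that mass is at most the mean-field cost of the period.

The idle schedule therefore has objective at most $K\ell_0$. An optimal schedule exists by compactness, and its objective is no larger. Its path $\bar x$ thus satisfies

$$\|\bar x-y\|_1\le K\ell_0,\qquad\|u(\bar x(t))-u(\bar x(t'))\|_2^2\le K|t-t'|\,\ell_0$$

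for $t,t'$ in the same period. Also $\|u(\bar x)\|_2^2\le K\ell_0\le\ell_0/\theta^2$. By Lemma 3, there are an explicit constant $K_1$ and a profile $h$ such that, for all $t$,

$$\|\bar x(t)-y(t)\|_1\le K_1\ell_0,\qquad\|A\bar x(t)-h(t)\|_2^2\le K_1\theta^2\ell_0. \tag{9}$$

For each profile $h$, define the affine map

$$F_h(t,x)=Lx+G(Ax,y(t))+G(h(t),x-y(t)).$$

Then $F(x)-F_h(t,x)=G(Ax-h,x-y)$.

Divide each period into $\lceil n\Delta t/\theta\rceil$ equal steps, of length $\Delta s\le\theta/n$. The linear program for $h$ has variables $x(t)\in\Sigma$ at these grid points, with separate variables for $t_k-$ and $t_k$. It minimizes the linear objective defining $\bar{\mathcal J}_\lambda$. It requires that $x(0-)=\mathbf X(0-)$, and that $x(t_k-)$ and $x(t_k)$ have the same compartment marginals. For each step from $t$ to $t+\Delta s$ it also requires

$$\|x(t)-y(t)\|_1\le K_1\ell_0,\qquad\sum_i\big(|(Ax(t)-h(t))_i|-\theta\big)_+\le K_1\theta\ell_0, \tag{10}$$

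$$\Big\|\frac{x(t+\Delta s)-x(t)}{\Delta s}-F_h(t,x(t))\Big\|_1\le K_2\theta\ell_0. \tag{11}$$

By (3), the constraints (10) imply

$$\|F(x(t))-F_h(t,x(t))\|_1\le6K_1\theta\ell_0. \tag{12}$$

Consider the profile in (9). The path $\bar x$ satisfies (10), because $(|z|-\theta)_+\le z^2/\theta$. Its difference quotients are within $Kn\Delta s\le K\theta$ of $F(\bar x(t))$. By (12), it also satisfies (11) for a suitable explicit $K_2$. Thus the best of the linear programs has value at most $\min\bar{\mathcal J}_\lambda$.

Take an optimal solution $x$ of that program. Let $p_{k,i,C}$ be the distribution of actions within compartment $C$ in the block $x_i(t_k)$, chosen arbitrarily if that compartment has mass zero. Then $x(t_k)=P_kx(t_k-)$ exactly.

Interpolate $x$ linearly within periods. One step moves $x$ by at most $K\theta$ in $\|\cdot\|_1$. So (11) and (12) give $\|\dot x-F(x)\|_1\le K\theta\ell_0$. By Lemma 2, $\bar{\mathcal J}_\lambda(p)$ is within $K\theta\ell_0$ of the value of the program. The number of programs is bounded by (5). ∎

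### E. Proof of Theorem 2

Shift time so that the current period is the first, and write $\ell=\ell(X)$. If $\ell=0$, idling is optimal. In general, idling and Lemma 1(a) give $Q_k^*(X)\le K\ell$. We first treat a network consisting of a single part.

*Case 1: $\ell\ge\max\{1,q\theta^{-5}\}$.* An optimal policy has expected cost at most $K\ell$. Theorem 1, applied to this policy, gives

$$\min\bar{\mathcal J}_\lambda\le Q_k^*(X)+K\theta\ell.$$

Let $p$ be the schedule from Proposition 1. Theorem 1, now applied to $p$, gives

$$\mathcal J_\lambda(p)\le Q_k^*(X)+K\theta\ell+K\theta\,\mathcal J_\lambda(p).$$

For $\theta\le\theta_0$, this implies $\mathcal J_\lambda(p)\le Q_k^*(X)+K\theta\ell$. Return an action $a$ drawn from the first period of $p$. Then $\mathbb EQ_k(X,a)\le\mathcal J_\lambda(p)$.

*Case 2: $1\le\ell<q\theta^{-5}$.* We first restrict the actions. At any state and period, suppose $a_j\ne0$, and let $a'$ be $a$ with node $j$ made idle. After applying $a'$, copy the actions of a coupled process that applied $a$ and then continues optimally. By Lemma 1(c),

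$$Q_k(X,a')\le Q_k(X,a)-1+K\Pr(j\in R).$$

Thus some optimal action is non-idle only at nodes with $(e^{Tw}\mathbf 1_0)_j>1/K$. By Lemma 1(a), there are at most $K\ell(X)$ such nodes. This leaves at most $e^{K\ell(X)}$ candidate actions at a state $X$.

Next, allow only candidate actions, and stop charging costs once the sampled count first exceeds $\ell/\theta$. Let $\tilde Q$ be the action values of this truncated problem. Clearly $\tilde Q_k^*\le Q_k^*$. By idling after the stopping time,

$$Q_k(X,a)\le\tilde Q_k(X,a)+K\,\mathbb E\big[|R|;\,|R|>\ell/\theta\big]\le\tilde Q_k(X,a)+K\theta\ell.$$

The truncated problem has at most $n_a=e^{K\ell/\theta}$ actions per state, and its total cost is at most $K\ell/\theta$.

We solve it by sparse sampling [17]. For each action, average $n_s=\lceil n_a^2\theta^{-4}\rceil$ independent samples of the one-period cost plus the recursively estimated value of the next state. Let $\varrho_j$ be the supremum over states of the expected maximal error, over actions, of these estimates in period $j$.

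For each action, the samples are independent, are bounded by $K\ell/\theta$, and have bias at most $\varrho_{j+1}$. Hence

$$\varrho_j\le\varrho_{j+1}+\frac{n_aK\ell}{\theta\sqrt{n_s}}\le\varrho_{j+1}+K\theta\ell.$$

The action with the least estimate therefore has the required accuracy. The search tree has $K(n_an_s)^H\le\exp(Kq\theta^{-6})$ vertices at most, and each takes expected polynomial time.

*General networks.* Sample the partition and delete the cut contacts. Let $Q'$ be the action values of the resulting network. Its parts are independent and its costs are additive. By backward induction, $Q'$ is the sum of the action values of the parts. Planning separately in each part therefore gives an action with

$$\mathbb EQ'_k(X,a)\le\mathbb E\min_{a'}Q_k'(X,a')+K\theta\ell.$$

Either network can copy the actions of a coupled, optimally controlled version of the other. So Lemma 1(b) gives

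$$\max_a|Q_k(X,a)-Q'_k(X,a)|\le K\sum_j{\rm cut}_j\Pr(j\in R).$$

The mean of the right side over the partition is at most $K\theta\,\mathbb E|R|\le K\theta\ell$. Combining the last two displays proves the theorem. ∎

### F. Proof of Proposition 3

Set $\alpha=\xi=\beta=0$. Take $N$ stars, each with an exposed center and $50$ susceptible leaves. These nodes have $\delta_i=\eta_i=1$, and each center infects each of its leaves at rate $1$. Add $1000N$ isolated infected nodes with $\delta_i=\eta_i=7$. Then $\ell_0=1001N$, and (A2) holds with $\rho_0=2/e$.

Without control, each node of a star is inactive after a sum of four independent unit exponential variables. This sum exceeds $k$ with probability at most $16e^{-k/2}$. For $k\ge1$,

$$\mathbb E\ell_k\le N\big(816e^{-k/2}+1000e^{-7k}\big)\le\rho^k\ell_0.$$

Hence idling is admissible, and ${\rm OPT}_s=0$.

Still without control, a leaf is active at time $t$ with probability

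$$\int_0^t(e^{-z}-e^{-2z})(1+t-z)e^{-(t-z)}\,dz=\tfrac12t^2e^{-t}.$$

The centers and isolated nodes contribute at most $2N$ to $\mathbb E\ell_1$. Therefore

$$\mathbb E[\ell_2-\rho\ell_1]\ge50N(2e^{-2}-0.4e^{-1})-1.6N\ge4.5N.$$

The one-step constraint forces this expectation to be nonpositive. Couple the controlled and uncontrolled processes. Only stars whose center is quarantined in the first two periods can differ, and each changes $\ell_2-\rho\ell_1$ by at most $90$. So $\mathbb E[\mathcal C(a_0)+\mathcal C(a_1)]\ge N/20$. ∎

### G. Proof of Theorem 4

There are constants $d$ and $g_0>0$ for which the following problem is $\mathcal{NP}$-hard [22], [24]. Given a graph with $N$ vertices, $3\mid N$, and maximum degree at most $d$, distinguish between two cases:

- YES: there is an independent set of size $N/3$.
- NO: every independent set has size at most $(1/3-g_0)N$.

The reduction from gap 3-SAT in [24] has linear size. Under the randomized Gap-ETH, the same problem, for a suitable $g_0$, therefore has no algorithm running in time $2^{o(N)}$.

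*The instance.* Set $\Delta t=1$, $\rho=4/5$, $\rho_0=3/4$ and $\alpha=\xi=\beta=0$. For each vertex, create an infected *source*, a susceptible *relay* and seven susceptible *leaves*. Thus $n=9N$ and $\ell_0=N$. Sources and relays have $\delta_i=\eta_i=M$, where $M$ is a large constant. Leaves have $\delta_i=\eta_i=1$.

A source infects its relay at rate $M$. A relay infects each adjacent relay at rate $M/(2d)$, and each of its leaves at rate $\kappa M$. Put $c_0=1/(8d+4)$ and $\bar\kappa=7\kappa/(1+\kappa)$. Choose a rational $\kappa$ such that

$$\Gamma:=\frac{\rho}{(2/e)\,\bar\kappa}\in\Big[\frac16+\frac{c_0g_0}3,\ \frac16+\frac{c_0g_0}2\Big].$$

This is possible because the required value of $\bar\kappa$ is below $7$. Assumptions (A1) and (A2) hold with constants independent of $N$. Below, $o(1)$ denotes a quantity that tends to zero as $M\to\infty$, uniformly in the graph and the policy.

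*The first period.* Give weights $6$, $4$ and $3$ to infected sources, exposed relays and infected relays. Under any policy, the total weight has drift at most $-M/4$ times itself. So the expected number of active sources and relays at time $t$ is at most $2Ne^{-Mt/4}$. In particular, only $o(1)N$ leaves are infected after time $M^{-1/2}$, in expectation.

Let $\phi(a)$ be the expected number of unquarantined relays ever infected when $a$ is held forever. Each of them infects $\bar\kappa$ leaves on average. A leaf infected before time $M^{-1/2}$ is active at time $1$ with probability $2/e+o(1)$. Thus

$$\mathbb E[\ell_1\mid a_0=a]=(2/e)\,\bar\kappa\,\phi(a)+o(1)N. \tag{13}$$

*YES instances.* Quarantine the relays outside an independent set of size $N/3$. Then $\phi=N/6$, so (13) gives $\mathbb E\ell_1\le\rho N$ for large $M$. In later periods, quarantine the active sources and relays. This prevents all further infections and costs $o(1)N$ in total. The policy is admissible, so

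$${\rm OPT}_s\le(2/3+o(1))N.$$

*NO instances.* Let $U$ be the set of vertices whose source and relay are both unquarantined by $a$. Then $\mathcal C(a)\ge N-|U|$.

Use the usual representation by independent infectious periods and contact delays. In it, a node is ever infected exactly when it is reachable along successful transmissions. The source of a vertex in $U$ transmits successfully with probability $1/2$. If the vertex has a neighbor in $U$, its relay is also reached when its own source fails, the neighbor's source succeeds, and the neighbor's relay transmits to it. This event has probability

$$\tfrac12\cdot\tfrac12\cdot\tfrac1{2d+1}=c_0.$$

The vertices of $U$ with no neighbor in $U$ form an independent set. Consequently

$$\phi(a)\ge\tfrac12|U|+c_0\big(|U|-(1/3-g_0)N\big).$$

By (13), every admissible policy has $\mathbb E\phi(a_0)\le(\Gamma+o(1))N$. It follows that $\mathbb E|U|\le(1/3-c_0g_0/2+o(1))N$, and so

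$$\mathbb E\,\mathcal C(a_0)\ge\big(2/3+c_0g_0/2-o(1)\big)N.$$

*Conclusion.* Fix $\epsilon=c_0g_0/8$ and a sufficiently large $M$. For a controller satisfying (i) and (iii), the values of $\mathbb E\mathcal C(a_0)$ in the two cases are separated by a fixed gap of at least $c_0g_0N/4$. Since $\mathcal C(a_0)\le9N$, a constant number of independent samples of its first action decides the case with bounded error. Finally, the partition with a single part has $q\le n=9N$. ∎

## References

[1] N. J. Watkins, C. Nowzari, and G. J. Pappas, "Robust economic model predictive control of continuous-time epidemic processes," arXiv:1707.00742.

[2] N. J. Watkins and G. J. Pappas, "Control of generalized discrete-time SIS epidemics via submodular function minimization," arXiv:1808.05239.

[3] M. Talaei, A. Olshevsky, L. F. White, and I. Ch. Paschalidis, "Network epidemic control via model predictive control: Extended version," arXiv:2604.13357.

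[4] K. Drakopoulos, A. Ozdaglar, and J. N. Tsitsiklis, "An efficient curing policy for epidemics on graphs," arXiv:1407.2241.

[5] Y. Yi, L. Shan, S. Wang, P. E. Paré, and K. H. Johansson, "Dynamic curing and network design in SIS epidemic processes," arXiv:2211.06028.

[6] A. Babay, M. Dinitz, A. Srinivasan, L. Tsepenekas, and A. Vullikanti, "Controlling epidemic spread using probabilistic diffusion models on networks," arXiv:2202.08296.

[7] N. Gast, B. Gaujal, and J.-Y. Le Boudec, "Mean field for Markov decision processes: From discrete to continuous optimization," *IEEE Trans. Automatic Control*, vol. 57, 2012.

[8] J. Jackson and D. Lacker, "Approximately optimal distributed stochastic controls beyond the mean field setting," arXiv:2301.02901.

[9] T. Schmidt and K. Cui, "Mean-field control on sparse graphs: From local limits to GNNs via neighborhood distributions," arXiv:2601.21477.

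[10] A. Sridhar and S. Kar, "Mean-field approximations for stochastic population processes with heterogeneous interactions," arXiv:2101.09644.

[11] D. Keliger and B. Ráth, "Concentration and mean field approximation results for Markov processes on large networks," arXiv:2408.16908.

[12] A. Kolla, "Spectral algorithms for unique games," *Computational Complexity*, vol. 20, 2011.

[13] S. Arora, B. Barak, and D. Steurer, "Subexponential algorithms for unique games and related problems," *J. ACM*, vol. 62, 2015.

[14] R. Eldan, "Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations," *Geom. Funct. Anal.*, vol. 28, 2018.

[15] T. Austin, "The structure of low-complexity Gibbs measures on product spaces," *Ann. Probab.*, vol. 47, 2019.

[16] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," in *Proc. AISTATS*, 2016.

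[17] M. Kearns, Y. Mansour, and A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Machine Learning*, vol. 49, 2002.

[18] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, vol. 32, 1985.

[19] E. Altman, *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[20] T. E. Harris, "Additive set-valued Markov processes and graphical methods," *Ann. Probab.*, vol. 6, 1978.

[21] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, 1989.

[22] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, 1998.

[23] I. Dinur, "Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover," ECCC TR16-128, 2016; P. Manurangsi and P. Raghavendra, "A birthday repetition theorem and complexity of approximating dense CSPs," in *Proc. ICALP*, 2017.

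[24] C. H. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *J. Comput. Syst. Sci.*, vol. 43, 1991.
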